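\documentclass[12pt, onecolumn]{IEEEtran}

\usepackage[a4paper]{geometry}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mm}{\mu_{\min}}
\newcommand{\eu}{\epsilon_U}

\begin{document}

\title{Imitation as Load Balancing: A Short Convergence Proof for Imitation-based Spectrum Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the convergence theorem of Iellamo, Chen and Coupechoux for imitation-based spectrum access. It asserts that $N$ Secondary Users (SU) reach an imitation-stable state in expected $O(N^2/(\mm\sigma\eu))$ iterations and that this state is a $2\eu$-Nash equilibrium. Here $\mm$ is the smallest channel availability, $\sigma$ the imitation factor and $\eu$ the imitation threshold. We first treat the mean dynamic, with which the original proof computes. There both assertions follow from the triangle inequality for every $\eu>0$, provided that each channel starts with at least one SU and $N$ exceeds a constant determined by $\sigma$ and the availabilities. We then treat the random process itself for $N\ge N_0=c/\sqrt{\eu}$, where $c$ is another such constant. A second moment estimate gives the delay bound from any initial state, and from a uniformly random initial state the limit is an $\eu$-Nash equilibrium with probability $1-O(N_0/N)$. A two-channel example shows that the theorem is false for the random process without a condition of this order on $N$. The convergence proofs cover both proportional and double imitation.
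\end{abstract}

\section{Introduction}
\label{sec:intro}

In a \textit{cognitive radio} network, unlicensed secondary users (SU) share the channels that licensed users leave idle, without knowing how often each channel is free. Iellamo, Chen and Coupechoux~\cite{ICC11} proposed to let the SUs find a good allocation by imitating one another. Their policies PISAP and DISAP are built on the proportional and double imitation rules of Schlag~\cite{Schlag98,Schlag99}. Their central result \cite[Theorem~3]{ICC11}, repeated for DISAP as \cite[Theorem~5]{ICC11}, makes two assertions: an imitation-stable state is reached in expected $O(\frac{N^2}{\mm\sigma\eu})$ iterations, and that state is a $2\eu$-Nash equilibrium (NE).

In this paper, we look for a short and complete proof. The original argument follows the extreme payoffs. It introduces sets of nearly worst and nearly best channels, distinguishes two cases, turns population changes into payoff changes, and ends with an argument by contradiction. We follow the \textit{reciprocals} of the payoffs, which we call loads. The benefit is two-fold.
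\begin{itemize}
\item First, the expected migration between two channels is either zero or a fixed multiple of their load difference. In expectation, imitation simply averages the loads.
\item Second, the migration from the worst channel to the best one is enough to force progress. There is no need to know which other pairs of channels pass the imitation threshold.
\end{itemize}

The theorem has two readings, since it speaks of a random process while its proof replaces the migrations by their expectations. We prove it under each, by two arguments that can be read independently. Let $M$ be the sum of the channel availabilities and $\kappa=M/\mm$.
\begin{itemize}
\item In the \textit{mean dynamic}, started with at least one SU per channel and with $N\ge\max\{\kappa,\sigma M\}$, PISAP stops at an $\eu$-NE within $\frac{N^2}{\mm\sigma\eu}$ iterations (Theorem~\ref{th:mean}). This is the direct replacement for the original proof.
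\item In the \textit{random process} with $N\ge N_0=2\kappa^3(1+\sigma M)/\sqrt{\eu}$, the same delay bound holds in expectation from every state. From a uniformly random initial state, the limit is an $\eu$-NE with probability $1-O(N_0/N)$ for fixed channels (Theorem~\ref{th:random}).
\end{itemize}
These conditions do not appear in the statement in~\cite{ICC11}. Those on $N$ are automatically met as $N\to\infty$ with the other parameters fixed. We do not prove the unrestricted statement for the random process, because both of its assertions are false (Theorem~\ref{th:counter}).

The paper proceeds as follows. Section~\ref{sec:model} recalls the model. Section~\ref{sec:convergence} gives the convergence results, whose full proofs are in the Appendix. Section~\ref{sec:small} contains the counterexample. Section~\ref{sec:related} reviews earlier work and the origin of our tools, and Section~\ref{sec:conclusion} closes with open questions.

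\section{System Model and Problem Formulation}
\label{sec:model}

This section fixes the notation and reduces the equilibrium assertion to the absence of empty channels.

\subsection{System Model}

There are $N$ SUs and $C$ channels, and channel $k$ is free with probability $\mu_k\in(0,1]$. We write
\begin{equation*}
\mm\triangleq\min_k\mu_k,\qquad M\triangleq\sum_k\mu_k,\qquad \kappa\triangleq M/\mm .
\end{equation*}
A state specifies the number $n_k$ of SUs on each channel $k$. The \textit{load} of the channel is $y_k\triangleq n_k/\mu_k$. If $n_k>0$, each SU on it has payoff $\pi_k=\mu_k/n_k=1/y_k$.

At every iteration, all SUs act simultaneously and independently. Under PISAP, a SU with payoff $U$ samples a SU uniformly at random.\footnote{A SU may sample itself, as in the Appendix of~\cite{ICC11}. Sampling only the $N-1$ others replaces $\sigma$ by $\sigma N/(N-1)$ in our formulas.} If the sampled payoff $U'$ exceeds $U+\eu$, it moves to the sampled channel with probability $\sigma(U'-U)$. The factor $\sigma>0$ is any value for which the policy's switching probabilities are well defined. We take $0<\eu<1$, since nobody moves when $\eu\ge1$. The policy begins with a \textit{random start}, in which the SUs pick channels independently and uniformly.

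Let $f_{kl}$ be the expected number of SUs that move from $k$ to $l$ in one iteration, given the current state. A prime on a state variable denotes its value after that iteration. The \textit{mean dynamic} is the recursion $n_k'=n_k+\sum_l(f_{lk}-f_{kl})$ on real-valued states.

\subsection{Stability and Equilibrium}

\begin{definition}
A state is imitation-stable, or stable for short, if the payoffs on any two occupied channels differ by at most $\eu$. It is an $\epsilon$-NE if no SU gains more than $\epsilon$ by changing channel alone. We denote by $T$ the number of iterations performed before the state is first stable.
\end{definition}

\begin{lemma}
\label{lemma:ne}
A stable state without empty channels is an $\eu$-NE, hence a $2\eu$-NE. All its payoffs lie within $\eu$ of $M/N$, and the total payoff takes its maximum value $M$.
\end{lemma}

\begin{proof}
A SU moving from $k$ to $l$ obtains $\mu_l/(n_l+1)<\pi_l\le\pi_k+\eu$. The total payoff is $\sum_kn_k\pi_k=M$, so $M/N$ is a weighted average of the payoffs.
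\end{proof}

\section{Convergence of the Imitation-based Policies}
\label{sec:convergence}

We analyze PISAP first and then reduce DISAP to it. In an unstable state, $i$ and $j$ always denote occupied channels of lowest and highest payoff, respectively, and
\begin{equation*}
f\triangleq f_{ij},\qquad R\triangleq y_i-y_j .
\end{equation*}

\subsection{Convergence under Proportional Imitation}

Under PISAP, $f_{kl}=0$ unless both channels are occupied and $\pi_l-\pi_k>\eu$, in which case
\begin{equation}
\label{eq:flow}
f_{kl}=\frac{\sigma}{N}\,n_kn_l(\pi_l-\pi_k)=\frac{\sigma}{N}\,\mu_k\mu_l(y_k-y_l).
\end{equation}
Since $\sum_k\mu_ky_k=N$, the largest load satisfies $y_i\ge N/M$. Hence $n_i\ge N/\kappa$ and
\begin{equation}
\label{eq:extreme}
f\ge\frac{\sigma\eu\,n_in_j}{N}\ge\frac{\sigma\eu\,n_j}{\kappa}.
\end{equation}

Our first result concerns the mean dynamic.

\begin{theorem}
\label{th:mean}
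Let $N\ge\max\{\kappa,\sigma M\}$, and let $n_k\ge1$ initially for every $k$. Then the mean dynamic of PISAP reaches a stable state after
\begin{equation*}
T\le\frac{\kappa N}{\mm\sigma\eu}\le\frac{N^2}{\mm\sigma\eu}
\end{equation*}
iterations, and this state is an $\eu$-NE.
\end{theorem}

\begin{proof}
The distance $\sum_k|n_k-\mu_kN/M|$ to the balanced allocation is at most $2N$, and each iteration lowers it by at least $2f$. The Appendix gives the computation.
\end{proof}

The conditions on $N$ ask no more than the original proof does. For the normalization $\sigma\le1$, we have $N\ge C\ge\sigma M$ automatically. The condition $N\ge\kappa$ says that the balanced allocation gives each channel at least one SU. The proof in~\cite{ICC11} presumes instead that occupied channels hold at least one SU at all times. If this is granted, the first inequality of~\eqref{eq:extreme} gives $f\ge\sigma\eu/N$, and our argument yields $T\le N^2/(\sigma\eu)$ without assuming $N\ge\kappa$.

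We next turn to the random process.

\begin{theorem}
\label{th:random}
Let $N\ge N_0\triangleq2\kappa^3(1+\sigma M)/\sqrt{\eu}$. From any initial state, PISAP satisfies
\begin{equation*}
\E[T]\le\frac{N^2}{\mm\sigma\eu}.
\end{equation*}
The final state is an $\eu$-NE unless it has an empty channel. Under the random start, this exception has probability at most $2C^2N_0/(\mm^2N)$.
\end{theorem}

\begin{proof}
The potential $\sum_kn_k^2/\mu_k$ lies between $0$ and $N^2/\mm$, and in every unstable state its expected decrease is at least $\sigma\eu$. A truncated version of it bounds the probability of an empty channel. Both steps are carried out in the Appendix.
\end{proof}

\subsection{Convergence under Double Imitation}

Under DISAP \cite[Algorithm~2]{ICC11}, a SU with payoff $U$ on channel $k$ draws two uniform samples. Let their payoffs be $U_1\le U_2$ and their channels $k_1,k_2$. For $r=1,2$, the SU moves to $k_r$ with probability $p_r$, provided that $U_r>U+\eu$. With $Q(u)\triangleq2-u$ and $[a]^+\triangleq\max\{a,0\}$, the probabilities are as follows.\footnote{This is the payoff range $[\alpha,\omega]=[0,1]$ used in~\cite{ICC11}. We only use $1\le Q\le2$, so another range amounts to replacing $\sigma$ by $\sigma/(\omega-\alpha)$.}
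\begin{itemize}
\item If $k_1=k_2$, then $p_1=\sigma Q(U_1)[U_1-U]^+$ and $p_2=0$.
\item If $k_1=k\ne k_2$, then $p_1=0$ and $p_2=\frac{\sigma}{2}Q(U)(U_2-U)$.
\item Otherwise,
\begin{align*}
p_1&=\tfrac{\sigma}{2}\,[Q(U)(U_1-U_2)+Q(U_2)(U_1-U)]^+,\\
p_2&=\tfrac{\sigma}{2}\,[Q(U_1)(U_2-U)+Q(U_2)(U_1-U)]^+-p_1 .
\end{align*}
\end{itemize}

\begin{theorem}
\label{th:double}
Theorem~\ref{th:mean} holds for DISAP under the condition $N\ge\max\{\kappa,4\sigma M\}$, with the delay bounds doubled. Theorem~\ref{th:random} holds for DISAP with $N_0=16\kappa^3(1+4\sigma M)/\sqrt{\eu}$.
\end{theorem}

\begin{proof}
Compared with PISAP in the same state, each $f_{kl}$ is at most four times as large, and $f$ is at least half as large. The Appendix verifies this and tracks the constants.
\end{proof}

\subsection{Discussion}

Theorem~\ref{th:random} explains the form of the bound in~\cite{ICC11}: it is the range $N^2/\mm$ of a potential divided by its drift $\sigma\eu$. The theorem also allows the threshold to shrink with the population, down to the order $N^{-2}$ for the delay bound. This matters because balanced payoffs equal $M/N$, so a fixed threshold becomes very coarse in a large network. We have not optimized the dependence of $N_0$ on $\kappa$. In particular, the network of $50$ SUs simulated in~\cite{ICC11} is covered by Theorem~\ref{th:mean} but not by Theorem~\ref{th:random}.

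\section{Imitation with a Very Small Threshold}
\label{sec:small}

So far, our results on the random process have assumed $N\ge N_0$ and have allowed a small probability of missing the equilibrium. We now show that neither qualification can be dropped.

\begin{theorem}
\label{th:counter}
Let $C=2$, $\mu_1=\mu_2=1$ and $\sigma=1$, and let $N$ be odd with $5\le N\le2/\sqrt{\eu}$. Then no stable state is a $2\eu$-NE. From any state with both channels occupied, PISAP has $\E[T]\ge N^{(N+1)/2}$.
\end{theorem}

\begin{proof}
If both channels are occupied, their payoffs differ by $|n_1-n_2|/(n_1n_2)>4/N^2\ge\eu$. A stable state therefore has an empty channel, and a SU moving there gains $1-1/N>8/N^2\ge2\eu$.

In an unstable state only the SUs of the fuller channel can move, each with probability $(n_j/N)(1/n_j-1/n_i)\le1/N$. The next state is stable only if all of them move, and there are at least $(N+1)/2$ of them. So each iteration ends the process with probability at most $N^{-(N+1)/2}$.
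\end{proof}

The random start occupies both channels with probability at least $15/16$. For $\eu=4/N^2$, the delay is thus superexponential, whereas the unrestricted statement would give $O(N^4)$. In this network $N_0=48/\sqrt{\eu}$, so the condition of Theorem~\ref{th:random} has the right order in $\eu$.

The equilibrium assertion cannot hold with probability one for large $N$ either. With positive probability, the random start puts all SUs on one channel. That state is stable, and it is not a $2\eu$-NE if $C\ge2$ and $2\eu<\mm-1/N$.

\section{Related Work}
\label{sec:related}

The model, the policies and the delay bound are due to Iellamo \textit{et al.}~\cite{ICC11}, and we know of no other proof of that bound. They also observed that the dynamic without threshold is linear in the populations; identity~\eqref{eq:flow} is the pairwise form of that observation. Their proof uses the expected outflow of the worst channel as if it were the actual outflow, and it follows the payoff of that channel although another one may be worst at the next iteration. Our potentials avoid both steps. Their later article~\cite{ICC13} studies imitation among SUs on the same channel, and Chen and Huang~\cite{CH15} analyzed imitative spectrum sharing through a deterministic limit.

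For finite populations, the closest work is that of Ackermann \textit{et al.}~\cite{ABFH} on concurrent imitation in congestion games. From them we take the idea of splitting a potential change into the gains of individual moves and an error due to concurrency. They use Rosenthal's potential and control the error with Chernoff bounds, where a second moment suffices here. They also pointed out that strategies can die out, and bounded the probability of this event in a class of singleton games. Their rule is damped and anticipates the cost after a move, so it differs from PISAP. Lim and Wittek~\cite{LW17} noted, in a network selection model, that a finite imitation chain can keep alternating between the two states adjacent to the equilibrium. The same effect underlies Theorem~\ref{th:counter}.

Our remaining tools come from load balancing. Recursion~\eqref{eq:average} below is a diffusion scheme in the sense of Cybenko~\cite{Cybenko89} and of Els\"asser \textit{et al.}~\cite{EMP02}, with state-dependent weights. It is classical that such averaging does not increase the $\ell^1$ distance to balance. The potential $\sum_kn_k^2/\mu_k$ is standard for selfish balancing on machines with speeds, see Berenbrink \textit{et al.}~\cite{BHS11} and Adolphs and Berenbrink~\cite{AB11}, whose users sample machines rather than other users. No result of these papers is needed in our proofs.

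\section{Conclusion and Further Work}
\label{sec:conclusion}

Written in terms of loads, imitation-based spectrum access is a load balancing process. For sufficiently many SUs, its delay bound follows from the triangle inequality in the mean dynamic and from a second moment estimate in the random process. The limit is an $\eu$-NE whenever no channel is empty. It remains to find the best dependence of $N_0$ on the availabilities, and to see whether the argument extends to imitation restricted to one channel, which we have not treated.

\appendix

\begin{proof}[\textbf{Proof of Theorem~\ref{th:mean}}]
Let $z_k\triangleq y_k-N/M$ and $\Psi\triangleq\sum_k\mu_k|z_k|$, so that $\sum_k\mu_kz_k=0$ and $\Psi\le2N$. By~\eqref{eq:flow} and $N\ge\sigma M$, we can write $f_{kl}=w_{kl}[z_k-z_l]^+$ with $0\le w_{kl}=w_{lk}\le\mu_k\mu_l/M$. One iteration then reads
\begin{equation}
\label{eq:average}
\mu_kz_k'=\Big(\mu_k-\sum_lw_{kl}\Big)z_k+\sum_lw_{kl}z_l ,
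\end{equation}
and all coefficients are nonnegative. Each new load is thus an average of old loads. Hence $y_k\ge1$, that is $n_k\ge\mu_k$, at all times.

In an unstable state, first carry out all migrations except the one from $i$ to $j$. This is~\eqref{eq:average} with $w_{ij}=w_{ji}=0$. Taking absolute values and summing over $k$ shows that it does not increase $\Psi$. Then move the remaining amount $f$ from $i$ to $j$. At the end,
\begin{equation*}
\mu_iz_i'=\mu_iz_i-\sum_lw_{il}(z_i-z_l)\ge\mu_iz_i-\frac{\mu_i}{M}\sum_l\mu_l(z_i-z_l)=0,
\end{equation*}
and symmetrically $z_j'\le0$. So the last move lowered $\Psi$ by exactly $2f$.

By~\eqref{eq:extreme}, $f\ge\mm\sigma\eu/\kappa$, which gives the bound on $T$. No channel is ever empty, so Lemma~\ref{lemma:ne} applies.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:random}}]
Put $R_0\triangleq\kappa^2(1+\sigma M)/\mm\ge\kappa$, so that $N_0=2MR_0/\sqrt{\eu}$.

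\textbf{Convergence delay.} Condition on an unstable state, and recall that $y_i\ge N/M$. If $y_j\le N/(2M)$, then $R\ge N/(2M)$. Otherwise $y_j>N/(2M)\ge1/\sqrt{\eu}$, and $R=(\pi_j-\pi_i)y_iy_j\ge\sqrt{\eu}\,N/M$. In both cases
\begin{equation}
\label{eq:gap}
R\ge\frac{\sqrt{\eu}\,N}{2M}=\frac{N}{N_0}R_0\ge R_0 .
\end{equation}

Let $\Phi\triangleq\sum_kn_k^2/\mu_k\le N^2/\mm$ and $D_k\triangleq n_k'-n_k$. Then
\begin{equation*}
\Phi'-\Phi=2\sum_ky_kD_k+S,\qquad S\triangleq\sum_kD_k^2/\mu_k .
\end{equation*}
A move from $k$ to $l$ contributes $y_l-y_k<0$ to $\sum_ky_kD_k$, so this sum has expectation at most $-fR$.

To bound $S$, let $Z$ be the number of SUs that move and $F\triangleq\E[Z]=\sum_{k,l}f_{kl}$. The two forms of~\eqref{eq:flow} give, respectively,
\begin{equation}
\label{eq:total}
F\le\frac{\sigma}{N}\sum_{k,l}n_k\mu_l=\sigma M,\qquad F\le\frac{\sigma R}{N}\cdot\frac{M^2}{2}\le\frac{\kappa^2f}{2}.
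\end{equation}
The positive $D_k$ add up to at most $Z$, and so do the absolute values of the negative ones. Hence $S\le2Z^2/\mm$. As $Z$ is a sum of independent indicators,
\begin{equation}
\label{eq:error}
\E[S]\le\frac{2F(1+F)}{\mm}\le R_0f .
\end{equation}

By~\eqref{eq:gap} and~\eqref{eq:error}, $\E[\Phi'-\Phi]\le-fR$. By~\eqref{eq:extreme}, $n_j\ge1$ and $R\ge\kappa$, we have $fR\ge\sigma\eu$. Summing over the iterations $t<\min\{T,s\}$ and letting $s\to\infty$ gives
\begin{equation}
\label{eq:sum}
\sigma\eu\,\E[T]\le\E\Big[\sum_{t<T}f(t)R(t)\Big]\le\frac{N^2}{\mm}.
\end{equation}

\textbf{Equilibrium.} By Lemma~\ref{lemma:ne}, it remains to bound the probability of an empty channel at time $T$. Let $\varphi(y)\triangleq([N/C-y]^+)^2$ and $H\triangleq\sum_k\mu_k\varphi(y_k)$. The derivative $\dot\varphi$ is nondecreasing and $2$-Lipschitz, and every move goes to a smaller load. Therefore, for every outcome of an iteration,
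\begin{equation*}
H'-H\le\sum_k\dot\varphi(y_k)D_k+S\le S .
\end{equation*}
Under the random start $\E[y_k]\ge N/C$, so $\E[H(0)]\le\sum_k\operatorname{Var}(n_k)/\mu_k\le N/\mm$. By~\eqref{eq:error}, \eqref{eq:gap} and~\eqref{eq:sum},
\begin{equation*}
\E[H(T)]\le\frac{N}{\mm}+\frac{N_0}{N}\cdot\frac{N^2}{\mm}\le\frac{2N_0N}{\mm}.
\end{equation*}
An empty channel forces $H(T)\ge\mm N^2/C^2$, and Markov's inequality gives the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:double}}]
The probability that at least one of the two samples lies on channel $l$ is between $n_l/N$ and $2n_l/N$. Since $1\le Q\le2$ and $U_1\le U_2$, all three cases of the rule give $p_r\le2\sigma(U_r-U)$ when $U_r>U$. So each $f_{kl}$ is at most four times its value under PISAP.

Now let a SU on the worst channel $i$ have a sample on the best channel $j$, so that $U\le U_1\le U_2=\pi_j$. We claim that it moves to $j$ with probability at least $\frac{\sigma}{2}(\pi_j-\pi_i)$. This is immediate in the first two cases. In the third, $p_1\le\frac{\sigma}{2}Q(U_2)(U_1-U)$. Hence $p_2\ge\frac{\sigma}{2}(U_2-U)$, which settles the case $k_2=j$. If $k_1=j$, then $U_1=U_2$ and the bound on $p_1$ is an equality, which settles that case too. So $f$ is at least half its value under PISAP, and $f\ge\sigma\eu n_j/(2\kappa)$.

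In the proof of Theorem~\ref{th:mean}, the condition $N\ge4\sigma M$ again gives $w_{kl}\le\mu_k\mu_l/M$, and only the final lower bound on $f$ is halved. In the proof of Theorem~\ref{th:random}, \eqref{eq:total} becomes $F\le4\sigma M$ and $F\le4\kappa^2f$. Thus~\eqref{eq:error} holds with $R_0=8\kappa^2(1+4\sigma M)/\mm$, for which $2MR_0/\sqrt{\eu}$ is the stated $N_0$. Since $R_0\ge2\kappa$, we still have $fR\ge\sigma\eu$, and the remaining lines are unchanged.
\end{proof}

\end{document}
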